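\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\GD}{\mathbf G^{\mathrm D}}
\newcommand{\GP}{\mathbf G^{\mathrm P}}
\newcommand{\GM}{\mathbf G^{\mathrm M}}
\newcommand{\aD}{\alpha_{\mathrm D}}
\newcommand{\aP}{\alpha_{\mathrm P}}
\newcommand{\aM}{\alpha_{\mathrm M}}
\newcommand{\KL}[1]{H_\pi(#1)}
\newcommand{\FS}[1]{J_\pi(#1)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\title{A Descent Lemma for Federated Langevin Algorithms\\ with Error Feedback}
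\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error feedback lets a federated Langevin sampler work with biased, compressed messages. Karagulyan and Richt\'arik introduced three such samplers, D-ELF, P-ELF and B-ELF, and bounded their Kullback--Leibler error under the Log-Sobolev inequality. We give a shorter, self-contained proof of both of their theorems, with larger admissible step-sizes and smaller constants. It rests on a descent lemma that holds for every gradient estimator and every step-size. The lemma contains a negative step-length term, which pays for the discretization and compression errors together.
\end{abstract}

\section{Introduction}

In Bayesian federated learning, $n$ devices and a server cooperate to sample from a distribution on $\RR^d$ of the form
\[
\pi(x)\propto \exp(-F(x)),\qquad F=\frac1n\sum_{i=1}^nF_i .
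\]
Only device $i$ can evaluate $\nabla F_i$, and messages are expensive. \citet{KR} proposed three samplers that compress them:
\begin{itemize}
\item D-ELF compresses what the devices send;
\item P-ELF compresses what the server sends;
\item B-ELF compresses both.
\end{itemize}
Their Theorem~1 bounds the error of the first two methods, and their Theorem~2 bounds that of the third. We derive both results from one inequality. All comparisons refer to the March 2023 arXiv version of their paper.

\subsection{Langevin sampling}

Each of the three methods is a Langevin Monte-Carlo (LMC) iteration
\begin{equation}\label{eq:lmc}
x_{k+1}=x_k-\gamma g_k+\sqrt{2\gamma}\,Z_k ,
\end{equation}
where $g_k$ approximates $\nabla F(x_k)$ and $Z_k$ is a standard Gaussian vector independent of the past. The difficulty is a feedback loop. The error of $g_k$ is controlled by the lengths of the earlier steps, and these lengths depend on the earlier estimators.

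\subsection{EF21 and EF21-P}

The estimators come from the optimization methods EF21 \citep{EF21} and EF21-P \citep{EF21P}. In optimization, the loop is closed by an inequality of \citet{PAGE}. If $\nabla F$ is $L$-Lipschitz and $x^+=x-\gamma g$, then
\begin{equation}\label{eq:page}
F(x^+)\le F(x)-\frac\gamma2|\nabla F(x)|^2+\frac\gamma2|g-\nabla F(x)|^2-\Big(\frac1{2\gamma}-\frac L2\Big)|x^+-x|^2 .
\end{equation}
One never has to estimate the step length, because the last term cancels it. We do not use \eqref{eq:page}, but it is the model for our Lemma~\ref{lem:descent}, which provides such a term for sampling.

\subsection{Related work}

\citet{VW} analyzed LMC under the Log-Sobolev inequality by differentiating the Kullback--Leibler (KL) divergence along an interpolation of one step. Their method was extended to recursive gradient estimators by \citet{BCESZ}, \citet{KS} and \citet{SSR}. The last of these is the basis of the proof of \citet{KR}, and these two papers are the closest to ours.

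That proof first applies Young's inequality to the derivative of the KL divergence, after which the only negative term is $3/4$ of the Fisher information. The step length must then be estimated. A self-bounding inequality reduces it to the gradient norm and the estimator error, and a lemma of \citet{CELSZ} reduces the gradient norm to the Fisher information. The estimator error thereby re-enters its own recursion, which leads to cubic and implicit conditions on $\gamma$. The whole argument is repeated for B-ELF. The factor $3/4$ and the self-bounding step also appear in recent work on other estimators \citep{SSH}.

We use an exact identity in place of Young's inequality, and the two reductions, the implicit conditions and the repetition all become unnecessary. We keep the interpolation of \citet{VW}, as well as the error recursions and the form of the Lyapunov function from \citet{EF21}, \citet{SSR} and \citet{KR}. Splitting a dissipation into a squared slope and a squared speed is a familiar device for gradient flows \citep{AGS}. Our contribution is Lemma~\ref{lem:descent} and the short route through it. No lemma of these papers is assumed.

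\subsection{Structure of the paper}

Section~\ref{sec:setup} fixes the assumptions and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:conv} states the theorems and deduces the original ones. Section~\ref{sec:scheme} contains the main argument. The Appendix supplies the remaining proofs.

\section{Problem setup}\label{sec:setup}

We write $|u|$ and $u\cdot v$ for the Euclidean norm and scalar product, and $a_+=\max\{a,0\}$. For \emph{random} vectors we put
\[
\norm{u}^2=\EE|u|^2,\qquad \inner uv=\EE[u\cdot v].
\]
Young's inequality is used in the form $(a+b)^2\le(1+s)a^2+(1+s^{-1})b^2$, where $s>0$.

\subsection{Mathematical framework}

As in \citet{KR}, $\nabla F$ is $L$-Lipschitz, $\nabla F_i$ is $L_i$-Lipschitz, and $\bar L=\frac1n\sum_iL_i^2$. We may assume $L^2\le\bar L$. Indeed, $\nabla F$ is $\sqrt{\bar L}$-Lipschitz, and decreasing $L$ only strengthens the theorems below.

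\begin{definition}[Contractive compressor]
For $\alpha\in(0,1]$, the class $\BB(\alpha)$ consists of the random maps $\cQ:\RR^d\to\RR^d$ with $\EE|\cQ(x)-x|^2\le(1-\alpha)|x|^2$ for all $x$.
\end{definition}

\begin{definition}[Log-Sobolev inequality]
Let $\KL\nu=\mathrm{KL}(\nu\,\|\,\pi)=\int\log\frac\nu\pi\,\mathrm d\nu$ and $\FS\nu=\int|\nabla\log\frac\nu\pi|^2\,\mathrm d\nu$. The Log-Sobolev inequality (LSI) with constant $\mu>0$ states that $2\mu\KL\nu\le\FS\nu$ for all probability measures $\nu$.
\end{definition}

We assume LSI throughout. For the iteration \eqref{eq:lmc}, let $\rho_k$ be the law of $x_k$ and set
\[
\cE_k=\norm{g_k-\nabla F(x_k)}^2,\qquad
\Delta_k=\norm{x_{k+1}-x_k}^2=\gamma^2\norm{g_k}^2+2d\gamma ,
\]
\[
\omega=e^{-\mu\gamma},\qquad \eta=\frac{1-\omega}{\mu},\qquad \delta=2d\gamma(1+L\gamma).
\]

\section{The ELF algorithms}\label{sec:alg}

Let $\cQ^{\mathrm D}\in\BB(\aD)$ and $\cQ^{\mathrm P}\in\BB(\aP)$, with fresh randomness at each step. B-ELF performs \eqref{eq:lmc} with $g_k=\frac1n\sum_ig_k^i$, and then updates
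\begin{align*}
w_{k+1}&=w_k+\cQ^{\mathrm P}(x_{k+1}-w_k),\\
g^i_{k+1}&=g^i_k+\cQ^{\mathrm D}\big(\nabla F_i(w_{k+1})-g^i_k\big).
\end{align*}
D-ELF is the case where $\cQ^{\mathrm P}$ is the identity and $w_k=x_k$ for all $k$. P-ELF is the case where $\cQ^{\mathrm D}$ is the identity and $g_k^i=\nabla F_i(w_k)$ for all $k$. The compression errors are
\[
\GD_k=\frac1n\sum_{i=1}^n\norm{g_k^i-\nabla F_i(x_k)}^2,\qquad \GP_k=\bar L\norm{w_k-x_k}^2 .
\]
Jensen's inequality gives $\cE_k\le\GD_k$. For P-ELF, smoothness also gives $\GD_k\le\GP_k$.

The initialization is otherwise arbitrary. We take $\KL{\rho_0}$, $\GD_0$ and $\GP_0$ to be finite, since the bounds below are void otherwise. All variables are then square-integrable. To see this, recall that LSI implies $\int e^{a|x|^2}\mathrm d\pi<\infty$ for some $a>0$ \citep[Section~5.4]{BGL}. The Gibbs variational principle gives $a\norm{x_0}^2\le\KL{\rho_0}+\log\int e^{a|x|^2}\mathrm d\pi$. The claim follows for $w_0$ and $g_0^i$, and the updates preserve it.

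\section{Convergence of the methods}\label{sec:conv}

\subsection{A unified analysis of D-ELF and P-ELF}

The compressors enter only through the following form of the usual error feedback recursions.

\begin{proposition}\label{prop:track}
For all three algorithms,
\begin{align}
\sqrt{\GP_{k+1}}&\le\sqrt{1-\aP}\,\Big(\sqrt{\GP_k}+\sqrt{\bar L\Delta_k}\Big),\label{eq:P}\\
\sqrt{\GD_{k+1}}&\le\sqrt{1-\aD}\,\Big(\sqrt{\GD_k}+\sqrt{\bar L\Delta_k}+\sqrt{\GP_{k+1}}\Big)+\sqrt{\GP_{k+1}}.\label{eq:D}
\end{align}
\end{proposition}

\begin{theorem}\label{thm:uni}
Let $\mathrm M\in\{\mathrm D,\mathrm P\}$. Take any $s>0$ with $p:=1-(1-\aM)(1+s)>0$, and put $\beta=\frac{1+s^{-1}}{1+s}\bar L$. If
\[
0<\gamma\le\min\Big\{\frac14\sqrt{\frac p\beta},\ \frac p{2\mu},\ \frac1{2\sqrt2L}\Big\},
\]
then for every $K\ge0$, with $c=2/(\omega-1+p)$, M-ELF satisfies
\[
\KL{\rho_K}\le e^{-\mu\gamma K}\big(\KL{\rho_0}+\eta c\,\GM_0\big)+\big(2L^2+c(1-p)\beta\big)\frac\delta\mu .
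\]
\end{theorem}

\subsection{Convergence analysis of B-ELF}

Let $\aD,\aP<1$, since a compressor with $\alpha=1$ is the identity. To allow a direct comparison we adopt the constants of \citet{KR}. Define $q,s>0$ by
\begin{equation}\label{eq:qs}
(1-\aD)(1+q)^2=1-\frac{\aD}2=:\lambda_1,\qquad (1-\aP)(1+s)=1-\frac{\aP}2=:\lambda_0,
\end{equation}
and put
\begin{gather*}
m=2(1-\aD)(1+q)(1+q^{-1}),\qquad m'=m+1+q^{-1},\qquad b=(1-\aP)(1+s^{-1})\bar L,\\
\lambda_2=m\bar L+m'b,\qquad \lambda_3=m'\lambda_0 .
\end{gather*}
These are the values of $\lambda_1,\lambda_2,\lambda_3$ fixed in the proof of their Theorem~2.

\begin{theorem}\label{thm:bi}
If
\[
0<\gamma\le\min\Big\{\frac{\aD}{4\mu},\ \frac{\aP}{4\mu},\ \frac{\aD\aP}{44\sqrt{\bar L}}\Big\},
\]
then for every $K\ge0$, with $c=2/(\omega-\lambda_1)$ and $c'=c\lambda_3/(\omega-\lambda_0)$, B-ELF satisfies
\[
\KL{\rho_K}\le e^{-\mu\gamma K}\big(\KL{\rho_0}+\eta(c\,\GD_0+c'\GP_0)\big)+\Big(2L^2+\frac{5c\lambda_2}{\aP}\Big)\frac\delta\mu .
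\]
Moreover, $5c\lambda_2/\aP\le960\bar L/(\aD\aP)^2$.
\end{theorem}

\subsection{Discussion of the original bounds}

Both original theorems follow by comparing terms.

\begin{corollary}[Theorem 1 of \citealp{KR}]\label{cor:uni}
Let $p,\beta$ be as in Theorem~\ref{thm:uni}, and let $0<\gamma\le\min\big\{\frac1{14}\sqrt{p/(1+\beta)},\frac p{6\mu},\frac1{2\sqrt2L}\big\}$. Then M-ELF satisfies
\[
\KL{\rho_K}\le e^{-\mu\gamma K}\Big(\KL{\rho_0}+\frac{1-e^{-\mu\gamma}}\mu C\GM_0\Big)+\frac\tau\mu,
\]
where
\[
C=\frac{8L^2\gamma^2+2}{e^{-\mu\gamma}-(1-p)(4\gamma^2\beta+1)},\qquad
\tau=\big(2L^2+C(1-p)\beta\big)(16\gamma^2d+4d\gamma).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:uni} applies. The denominator of $C$ is at least $p-p/6-p/49>0$ and at most $\omega-1+p$, so $c\le C$. Also $\delta\le4d\gamma$, because $L\gamma\le1$.
\end{proof}

\begin{corollary}[Theorem 2 of \citealp{KR}]
Let $0<\gamma\le\min\big\{\frac{\aD}{4\mu},\frac{\aP}{4\mu},\frac{\aD\aP}{495\sqrt{\lambda_0\lambda_1\bar L}}\big\}$. Then B-ELF satisfies
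\[
\KL{\rho_K}\le e^{-\mu\gamma K}\Big(\KL{\rho_0}+\frac{C\GD_0+D\GP_0}\mu\Big)+\frac\tau\mu,
\]
where $C=\frac{2.125}{\omega-\lambda_1}$, $D=\frac{C\lambda_3}{\omega-\lambda_0}$ and $\tau=\big(2L^2+\frac{5C\lambda_2}{\aP}\big)(16\gamma^2dL+4d\gamma)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:bi} applies, since $\lambda_0,\lambda_1\ge1/2$. We have $c\le C$, $c'\le D$, $\eta\le1/\mu$ and $\delta\le16\gamma^2dL+4d\gamma$.
\end{proof}

Corollary~\ref{cor:uni} is the statement as printed, which asks slightly more than its original proof delivers. That proof yields $16L\gamma^2d$ in place of $16\gamma^2d$, and our bound implies both versions. It also needs $8\gamma^2(2L^2+C(1-p)\beta)\le1/4$, hence $L\gamma\le1/8$, whereas the hypotheses can allow $L\gamma=1/(2\sqrt2)$. Our proof covers the whole stated range.

\section{General scheme of the proofs}\label{sec:scheme}

In this section $x_k$ and $g_k$ are any square-integrable vectors obeying \eqref{eq:lmc}. Fix $k$, write $(x,g,Z)=(x_k,g_k,Z_k)$, and join $x_k=y_0$ to $x_{k+1}=y_\gamma$ by the curve
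\[
y_t=x-tg+\sqrt{2t}\,Z .
\]
Let $\nu_t$ be the law of $y_t$ and $h(t)=\KL{\nu_t}$. For $t>0$ put
\[
\sigma=\nabla\log\nu_t(y_t),\qquad f=\nabla F(y_t),\qquad\text{so that}\qquad \FS{\nu_t}=\norm{\sigma+f}^2 .
\]
The first lemma is the derivative formula behind the method of \citet{VW}. Appendix~\ref{app:lem} proves it directly, regularity included, without a diffusion or a Fokker--Planck equation.

\begin{lemma}\label{lem:der}
For $t>0$ we have $\sigma=-\EE[Z\mid y_t]/\sqrt{2t}$. The function $h$ is finite and locally Lipschitz on $(0,\infty)$, satisfies $\limsup_{t\downarrow0}h(t)\le h(0)$, and
\[
h'(t)=-\inner{\sigma+f}{\sigma+g}\qquad\text{for almost every }t>0 .
\]
\end{lemma}

We now expand this scalar product exactly.

\begin{lemma}[Descent lemma]\label{lem:descent}
For every $\gamma>0$,
\begin{equation}\label{eq:descent}
\KL{\rho_{k+1}}\le\omega\KL{\rho_k}+\eta\Big[2\cE_k+2L^2\Delta_k-\frac{(\Delta_k-\delta)_+}{2\gamma^2}\Big].
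\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:der} and polarization,
\begin{equation}\label{eq:polar}
h'(t)=-\tfrac12\norm{\sigma+f}^2+\norm{g-f}^2-\tfrac12R,
\end{equation}
where $R$ has the two expressions
\[
R=\norm{\sigma+g}^2+\norm{g-f}^2=\norm{\sigma+g-f}^2+\norm g^2+2\inner\sigma f .
\]
Since $f$ is a function of $y_t$, and $Z$ is centered and independent of $x-tg$,
\begin{equation}\label{eq:Ld}
-\inner\sigma f=\frac{\inner Z{\nabla F(y_t)-\nabla F(x-tg)}}{\sqrt{2t}}\le L\norm Z^2=Ld .
\end{equation}
The first expression gives $R\ge0$. The second gives $R\ge\norm g^2-2Ld=(\Delta_k-\delta)/\gamma^2$.

By LSI, the first term of \eqref{eq:polar} is at most $-\mu h(t)$. For $t\le\gamma$ we have $\norm{y_t-x}^2=t^2\norm g^2+2dt\le\Delta_k$, so the second term is at most $2\cE_k+2L^2\Delta_k$. Hence $h'+\mu h$ is at most the bracket in \eqref{eq:descent}, almost everywhere on $(0,\gamma]$. Multiply by $e^{\mu(t-\gamma)}$, integrate over $[t_0,\gamma]$, and let $t_0\downarrow0$.
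\end{proof}

The term $Ld$ in \eqref{eq:Ld} is the one that \citet{CELSZ} obtain by integration by parts. Lemma~\ref{lem:descent} shows that any excess of $\Delta_k$ over the noise level $\delta$ comes with a matching gain. This closes the feedback loop for all estimators at once.

\begin{lemma}\label{lem:lyap}
Suppose that numbers $V_k\ge0$ and $B\ge0$ satisfy
\begin{equation}\label{eq:cond}
2\cE_k+V_{k+1}\le\omega V_k+B\Delta_k\quad\text{for all }k,\qquad\quad \gamma^2(2L^2+B)\le\tfrac12 .
\end{equation}
Then $\KL{\rho_K}\le\omega^K\big(\KL{\rho_0}+\eta V_0\big)+(2L^2+B)\delta/\mu$ for every $K\ge0$.
\end{lemma}
\begin{proof}
Put $A=2L^2+B$ and $\Psi_k=\KL{\rho_k}+\eta V_k$. Add $\eta$ times the first inequality of \eqref{eq:cond} to \eqref{eq:descent}, and use $A\le1/(2\gamma^2)$:
\[
\Psi_{k+1}\le\omega\Psi_k+\eta A\big[\Delta_k-(\Delta_k-\delta)_+\big]\le\omega\Psi_k+\eta A\delta .
\]
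Now iterate, noting that $\eta\sum_{j\ge0}\omega^j=1/\mu$.
\end{proof}

Theorem~\ref{thm:uni} is the case $V_k=c\,\GM_k$, and Theorem~\ref{thm:bi} is the case $V_k=c\,\GD_k+c'\GP_k$. Appendix~\ref{app:thm} checks \eqref{eq:cond} for both.

\section{Conclusion}

The guarantees for D-ELF, P-ELF and B-ELF follow from one descent lemma and the triangle inequality. The proof needs no upper bound on the gradient norm or on the step length, and it has the same shape as the analysis of EF21 in optimization.

\subsection{Future work}

We have improved the constants but not the orders. The bias is $O(\bar Ld\gamma/(\mu\aM^2))$ with one compressor and $O(\bar Ld\gamma/(\mu\aD^2\aP^2))$ with two. By Lemma~\ref{lem:lyap}, any choice of $V_k$ with a smaller $B$ would reduce the bias, with no further work on the KL divergence.

\appendix

\section{Proof of the proposition}

Contractivity, applied conditionally on the input of the compressor, gives $\norm{w_{k+1}-x_{k+1}}\le\sqrt{1-\aP}\,\norm{w_k-x_{k+1}}$. The triangle inequality through $x_k$ yields \eqref{eq:P}.

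On $n$-tuples of random vectors use the norm $\norm u_n^2=\frac1n\sum_i\norm{u^i}^2$. Put $\mathbf g_k=(g_k^i)_i$ and $\Phi(x)=(\nabla F_i(x))_i$, so that $\norm{\Phi(x)-\Phi(y)}_n\le\sqrt{\bar L}\,\norm{x-y}$. Then
\[
\sqrt{\GD_{k+1}}\le\norm{\mathbf g_{k+1}-\Phi(w_{k+1})}_n+\sqrt{\GP_{k+1}}
\le\sqrt{1-\aD}\,\norm{\mathbf g_k-\Phi(w_{k+1})}_n+\sqrt{\GP_{k+1}} .
\]
The triangle inequality through $\Phi(x_k)$ and $\Phi(x_{k+1})$ yields \eqref{eq:D}. \qed

\section{Proofs of the main theorems}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:uni}}

For P-ELF square \eqref{eq:P}. For D-ELF square \eqref{eq:D}, in which $\GP_{k+1}=0$. In both cases Young's inequality gives $\GM_{k+1}\le(1-p)(\GM_k+\beta\Delta_k)$.

Since $\omega-1+p\ge p-\mu\gamma\ge p/2$, we have $0<c\le4/p$. Take $V_k=c\,\GM_k$ and $B=c(1-p)\beta$. The first condition in \eqref{eq:cond} holds because $\cE_k\le\GM_k$ and $2+c(1-p)=\omega c$. The second holds because $2L^2\gamma^2\le1/4$ and $B\gamma^2\le4\beta\gamma^2/p\le1/4$. Apply Lemma~\ref{lem:lyap}. \qed

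\subsection{Proof of Theorem~\ref{thm:bi}}

Square \eqref{eq:P} using Young's inequality with parameter $s$. Square \eqref{eq:D} using it with parameters $q$, $q$ and $1$ in turn. This gives
\begin{align*}
\GP_{k+1}&\le\lambda_0\GP_k+b\Delta_k,\\
\GD_{k+1}&\le\lambda_1\GD_k+m\big(\bar L\Delta_k+\GP_{k+1}\big)+(1+q^{-1})\GP_{k+1}
\le\lambda_1\GD_k+\lambda_2\Delta_k+\lambda_3\GP_k .
\end{align*}
From $\omega\ge1-\mu\gamma$ we get $\omega-\lambda_1\ge\aD/4$ and $\omega-\lambda_0\ge\aP/4$. Hence $c,c'>0$, $c\le8/\aD$ and $c'b\le4cm'b/\aP\le4c\lambda_2/\aP$.

Take $V_k=c\,\GD_k+c'\GP_k$ and $B=5c\lambda_2/\aP$. Since $2+c\lambda_1=\omega c$ and $c\lambda_3+c'\lambda_0=\omega c'$,
\[
2\cE_k+V_{k+1}\le\omega V_k+(c\lambda_2+c'b)\Delta_k\le\omega V_k+B\Delta_k .
\]
It remains to bound $B$. As $\frac{1-\alpha}{1-\alpha/2}\le1-\frac\alpha2\le(1-\frac\alpha4)^2$, equation \eqref{eq:qs} gives $(1+s)^{-1}\le1-\aP/2$ and $(1+q)^{-1}\le1-\aD/4$. Equivalently, $1+s^{-1}\le2/\aP$ and $1+q^{-1}\le4/\aD$. Together with $(1-\aD)(1+q)\le1$, this yields
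\[
m'\le\frac{12}{\aD},\qquad \bar L+b\le\frac{2\bar L}{\aP},\qquad
\lambda_2\le m'(\bar L+b)\le\frac{24\bar L}{\aD\aP},\qquad B\le\frac{960\bar L}{(\aD\aP)^2}.
\]
Thus $\gamma^2(2L^2+B)\le962/44^2<1/2$, and Lemma~\ref{lem:lyap} applies. \qed

\section{Proof of Lemma~\ref{lem:der}}\label{app:lem}

\paragraph{The score.}
Let $\varphi_t$ be the density of $\mathcal N(0,2tI_d)$. The density $\nu_t(y)=\EE\,\varphi_t(y-x+tg)$ is smooth, positive and bounded. Differentiating under the expectation and applying Bayes' rule gives $\sigma=-\EE[Z\mid y_t]/\sqrt{2t}$. This is Tweedie's formula \citep{Efron}. In particular, $\norm\sigma^2\le d/(2t)$.

\paragraph{The derivative.}
The function $\log\nu_t(y)+|y|^2/(4t)$ is convex, being the logarithm of a mixture of exponentials of affine functions of $y$. Hence $\psi=\log(\nu_t/\pi)$ becomes convex after adding $\kappa_t|y|^2$, where $\kappa_t=\frac1{4t}+\frac L2$. Since $\nu_t$ is also bounded, $|\psi|$ grows at most quadratically, and $h(t)=\EE\psi(y_t)$ is finite. For $r>0$ we have $h(r)-\EE\psi(y_r)=\mathrm{KL}(\nu_r\,\|\,\nu_t)\ge0$. Therefore
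\[
h(r)-h(t)\ge\EE\big[\psi(y_r)-\psi(y_t)\big]\ge\inner{\sigma+f}{y_r-y_t}-\kappa_t\norm{y_r-y_t}^2 .
\]
For $r,t$ in a compact subinterval of $(0,\infty)$, the quantities $\norm{\sigma+f}$ and $\kappa_t$ are bounded and $\norm{y_r-y_t}=O(|r-t|)$. Exchanging $r$ and $t$ shows that $h$ is Lipschitz there. At a point $t$ of differentiability, divide by $r-t$ and let $r\to t$ from each side. We obtain
\[
h'(t)=\inner{\sigma+f}{-g+Z/\sqrt{2t}}=-\inner{\sigma+f}{g+\sigma},
\]
where the last step uses that $\sigma+f$ is a function of $y_t$.

\paragraph{The initial point.}
Let $\Lambda$ be the law of $(x,y_t)$. The density $\pi(v)\varphi_t(v-u)$ has second marginal $\pi$, so the data processing inequality gives
\[
h(t)\le\mathrm{KL}\big(\Lambda\,\|\,\pi(v)\varphi_t(v-u)\big)
=\mathrm{KL}\big(\Lambda\,\|\,\pi(u)\varphi_t(v-u)\big)+\EE[F(y_t)-F(x)].
\]
Given $x$, the law of $y_t$ is a mixture of the Gaussians $\mathcal N(x-tg,2tI_d)$, whose divergence from $\mathcal N(x,2tI_d)$ is $t|g|^2/4$. By the chain rule and convexity of KL, the first term on the right is at most $h(0)+t\norm g^2/4$. The second is at most $\norm{\nabla F(x)}\,\norm{y_t-x}+\frac L2\norm{y_t-x}^2$, which tends to $0$ as $t\downarrow0$. \qed

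\end{document}
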